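# Instance-Optimal Probing for Latent-State Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the best dynamic regret attainable on each individual bandit driven by a sticky hidden Markov chain with balanced transitions. Jin et al. bound the regret of a probing policy in terms of an assumed probe cost, an assumed identification error and a drift term. We replace their bound by a two-sided one. Both sides use the cost of the best non-adaptive arm sequence, charged only until the true mean rewards contradict a reference fingerprint. The upper bound holds for every sticky chain. The lower bound holds for every policy, and the two match for all two-state chains, all symmetric chains and, more generally, all chains whose jump probabilities are comparable to a multiple of the stationary law. The result is non-asymptotic and needs no gap or separation condition. Its loss is polylogarithmic in the number of states and independent of the number of arms. We deduce a closed form for two states and two arms. We also show that, with a fixed number of states and switching probability $q$, the random instances of Jin et al. have optimal regret of order $q^{3/4}$ per round, rather than $q^{1/2}$.

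## 1 Introduction

Bandit algorithms are often deployed in environments that switch between regimes without announcing it. A latent-state bandit models this with a hidden Markov chain that sets the mean reward of every arm. The learner cannot influence the chain, and is compared with an oracle that sees it.

Consider a service that chooses between two ranking models while the composition of its traffic changes. Some changes visibly move the performance of the model in use, and are noticed at almost no cost. Others improve only the idle model, and are found only by trying it. Most lie in between, so the price of tracking the best model depends on the whole table of mean rewards.

Jin et al. [10] analyze policies that alternate probe blocks with exploitation. Their Theorem 1 bounds regret by a sum of probe cost, identification error and drift. For two states with switching probability at most $q$, their Corollary 1 gives the per-round bound

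$$
\frac{\Delta_{\rm probe}}{\tau}+\frac{\Delta_{\max}\,q(\tau-1)}{2}+\Delta_{\max}\varepsilon_{\rm fp}, \tag{1}
$$

up to endpoint terms. Here $\tau$ is the probing period and $\Delta_{\max}$ is the largest gap. An idealized probe is assumed to have regret at most $\Delta_{\rm probe}$ and error probability at most $\varepsilon_{\rm fp}$. The best period gives order $\sqrt q+\varepsilon_{\rm fp}$. We ask what the optimal regret of a given instance is, and whether probe episodes attain it.

### 1.1 Key Challenges

1. **No separation.** States may be arbitrarily close, so identifying the state may be impossible or not worth its cost.
2. **Adaptive competitors.** A lower bound must cover policies that react to every reward and have no episode structure.
3. **Many states.** Testing candidate states one at a time loses a factor polynomial in their number.

### 1.2 Our Contributions

We define the *episode complexity* $\Psi(\theta)$ of an instance. It involves only deterministic arm sequences and a threshold $\theta$ on accumulated squared differences of means.

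1. **A two-sided probe-episode theorem** (Theorem 1). A fully specified policy has regret bounded by $\Psi$ at a threshold logarithmically above the noise variance. No hypothesis on identification error is needed. Every policy has regret bounded below in terms of $\Psi$ at a threshold logarithmically below the noise variance.
2. **Instance optimality** (Theorem 2). For balanced chains, the optimal per-round regret is $\tilde\Theta(q\Psi(\sigma^2))$, uniformly in the reward matrix and the noise level.
3. **Explicit rates** (Corollaries 1 and 2). We evaluate the optimum for two states and two arms, and for the random reward matrices used in the experiments of [10].

We assume Gaussian noise, as in those experiments. Our policy is given the model, whereas the LinUCB algorithms proposed in [10], for which no regret bound is proved there, are not. With a known model an optimal policy exists by dynamic programming. What we add is its value, and the fact that few non-adaptive episodes suffice to attain that value.

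### 1.3 Related Work

*Non-stationary bandits.* Switching-bandit guarantees [1, 2, 14, 16] translate into a long-run regret of $\tilde O(\sqrt{Kq})$ per round with $K$ arms. This is a worst-case rate. Our upper bound recovers it, and is polynomially smaller on instances such as those of Corollary 2. Slivkins and Upfal [13] study per-round regret against a state-aware oracle when the arm means perform independent Brownian motions.

*Bandits with hidden states.* Hong et al. [9] consider the known-model setting and bound the cumulative regret of Thompson sampling by $\tilde O(T^{2/3}\sqrt{S(1+qT)})$ for $S$ states. Zhou et al. [17] learn an unknown model and compete with the optimal belief-based policy. Our theorems describe the regret of that benchmark itself. Li and Stoltz [11] treat a contextual variant.

*Complexity measures.* Running a policy against a reference model, possibly outside the model class, is the idea behind the decision-estimation coefficient [4, 5]. That coefficient governs minimax regret over a class of stationary models. Ours governs expected regret under one prior and one hidden dynamics. The splitting of the prior in its definition is the concavification of Aumann and Maschler [3].

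*Decision trees and sequential tests.* Approximation algorithms for decision trees follow non-adaptive lists of tests until a fraction of the hypotheses is eliminated, and compare these lists with the majority branch of an optimal tree [7, 8]. We adapt this idea to noisy rewards, state-dependent costs and a moving hypothesis. Our stopping rule is Page's CUSUM test [12]. We count episodes with a square-root likelihood argument familiar from Bayesian consistency [15].

## 2 Setup and Notations

*Latent-state bandit model.* There are $S\ge2$ states and $K$ arms. The chain $(s_t)_{t\ge0}$ has irreducible transition matrix $P$ and starts from its stationary law $\pi$. In round $t\ge1$ the learner pulls $a_t$ and receives $r_t=\mu_{s_t,a_t}+\eta_t$. The means lie in $[0,1]$, and the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Ties between arms or states are allowed.

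*Dynamic regret.* Let $\Delta_{s,a}=\max_{a'}\mu_{s,a'}-\mu_{s,a}$ and $R_T=\sum_{t\le T}\Delta_{s_t,a_t}$. Write $\rho_T=\mathbb E[R_T]/T$. Let $\rho_T^*$ be its infimum over all policies, including randomized ones that know $(\mu,P,\sigma)$.

*Parameters of the chain.* Put

$$
q=\max_s(1-P_{ss}),\qquad \alpha=\min_{s,u}\frac{P_{su}}{\pi_u},\qquad \kappa=\max_{s\ne u}\frac{P_{su}}{\alpha\pi_u}\quad(\text{if }\alpha>0).
$$

We assume throughout that the chain is *sticky*, meaning $q\le1/4$. Each step can be generated by a *refresh* with probability $\alpha$, which draws the next state from $\pi$, and by a residual kernel otherwise. Considering a state with $\pi_s\le1/2$ gives $\alpha\le2q$. Summing over $u$ gives $q\le\kappa\alpha$.

We call a chain *balanced* when $\kappa$ is bounded. Every sticky two-state chain has $\kappa=1$, as does the symmetric chain with $P_{su}=q/(S-1)$ for $u\ne s$. Any chain with positive entries has finite $\kappa$.

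A refresh in round $t$ is independent of $a_t$, so

$$
\rho_T^*\ge\alpha\bar\Delta,\qquad\text{where }\bar\Delta=\min_a\sum_s\pi_s\Delta_{s,a}. \tag{2}
$$

*Notations.* Fix a tolerance $\delta\in(0,1]$ and set

$$
H=\Big\lfloor\frac1{4q}\Big\rfloor,\qquad L=2\log\frac{25SH}{\delta},\qquad \theta_-=\frac{\sigma^2}{L},\qquad \theta_+=80\sigma^2L^2 .
$$

Then $1/8\le qH\le1/4$ and $L>7$. A *sojourn* is a maximal run of consecutive rounds in one state. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides powers of $L$.

## 3 Probing Against a Median Fingerprint

### 3.1 The Cost of an Episode

A *belief* $b$ is a distribution on states. Borrowing the term from [10], we call any $m\in[0,1]^K$ a *fingerprint*. For an arm sequence $\mathbf a=(a_1,\dots,a_n)$ with $1\le n\le H$, let

$$
e_u(a)=(\mu_{u,a}-m_a)^2,\qquad d_u(j,t)=\sum_{i=j}^te_u(a_i),
$$

with empty sums equal to zero. The sequence is a *$\theta$-plan* for $(b,m)$ if

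$$
n=H\qquad\text{or}\qquad b\{u:d_u(1,n)>\theta\}>1/2 .
$$

Thus a plan may stop early only after it has separated most of the belief from the fingerprint.

Let $x_0\sim b$, and let $x_1,x_2,\dots$ follow $P$. The *cost* of the plan is its expected regret up to the time at which the true means contradict $m$:

$$
C_\theta(b,m,\mathbf a)=\mathbb E\sum_{t=1}^n\Delta_{x_t,a_t}\mathbf 1\{D_{t-1}\le\theta\},\qquad D_t=\sum_{i\le t}e_{x_i}(a_i).
$$

Call a finite measure $\Lambda$ on pairs $(b,m)$ *admissible* if $\int b\,d\Lambda\le\pi$ coordinatewise. The *episode complexity* is

$$
\Psi(\theta)=\sup_{\Lambda\text{ admissible}}\ \int\min_{\theta\text{-plans }\mathbf a}C_\theta(b,m,\mathbf a)\,d\Lambda(b,m).
$$

In words, an adversary reveals a signal about the state together with a fingerprint. The learner commits to a sequence of arms and pays until the fingerprint is contradicted. The function $\Psi$ is nondecreasing, since raising $\theta$ raises costs and shrinks the set of plans.

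**Example 1.** Let $S=K\le H$, let $\mu_{s,a}=\mathbf 1\{s=a\}$, and let $\pi$ be uniform. Take $b=\pi$ and $m=0$, which is not the mean vector of any state. Every plan has more than $S/2$ pulls. With probability at least $3/4$, its first $\lfloor S/4\rfloor$ pulls all miss. Hence $\Psi(\theta)\ge\frac34\lfloor S/4\rfloor$ for every $\theta$. Fingerprints outside the model capture this cost of searching for the state.

### 3.2 The Policy and Its Regret

A *median* of $b$ is a fingerprint $m$ such that, for every $a$, both $\{u:\mu_{u,a}\ge m_a\}$ and $\{u:\mu_{u,a}\le m_a\}$ have $b$-mass at least $1/2$. A *planning rule* measurably assigns to each $b$ a median $m(b)$ and a $\theta_+$-plan $\mathbf a(b)$. Put

$$
\Psi_{\rm rule}=\sup\Big\{\int C_{\theta_+}\big(b,m(b),\mathbf a(b)\big)\,d\Lambda(b):\ \int b\,d\Lambda\le\pi\Big\}.
$$

The default rule picks a cheapest plan, so it has $\Psi_{\rm rule}\le\Psi(\theta_+)$.

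**Algorithm 1: Median-Fingerprint Probing (MFP).** Divide time into blocks of $H$ rounds. In each block, discard all earlier data and repeat the following episode until the block ends.

1. Let $b$ be the posterior law of the previous round's state, given the data of this block. At the start of the block, $b=\pi$.
2. Set $m\gets m(b)$ and $G_u\gets0$ for every state $u$.
3. Pull the arms of $\mathbf a(b)$ in order. After receiving reward $r$ from arm $a$, update
$$G_u\gets\max(G_u,0)+(r-m_a)^2-(r-\mu_{u,a})^2\quad\text{for all }u.$$
4. End the episode when the plan or the block is exhausted, or when $\max_uG_u\ge36\sigma^2L$. In the last case we say that the *gate fires*.

**Theorem 1 (Two-sided probe-episode bound).** *For every instance, every planning rule and every $T\ge2H$,*

$$
\frac{\alpha}{30}\big(\Psi(\theta_-)-\delta\big)\ \le\ \rho_T^*\ \le\ \rho_T(\mathrm{MFP})\ \le\ 132\,qL^2\,\Psi_{\rm rule}+\delta .
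$$

*For the default rule, $\Psi_{\rm rule}$ may be replaced by $\Psi(\theta_+)$.*

The proof is in Appendix A. It also shows that, with probability at least $1-\delta$, a block contains at most $\lceil8L^2\rceil$ episodes.

*How does this compare with the square-root rate?* Lemma 3 of Foster and Rakhlin [6] gives, for every $m\in[0,1]^K$ and $\gamma>0$, a distribution $w$ on arms such that

$$
\sum_aw_a\Big[\max_{a'}\nu_{a'}-\nu_a-\frac\gamma4(\nu_a-m_a)^2\Big]\le\frac{2K}\gamma\qquad\text{for all }\nu\in[0,1]^K .
$$

Draw $H$ arms independently from $w$. Since $\sum_te_{x_t}(a_t)\mathbf 1\{D_{t-1}\le\theta\}\le\theta+1$, this random plan has mean cost at most $2KH/\gamma+\gamma(\theta+1)/4$. Optimizing $\gamma$ gives $\Psi(\theta)\le\sqrt{2KH(\theta+1)}$. With $\delta=q$, Theorem 1 therefore gives $\tilde O((1+\sigma)\sqrt{Kq})$ for every sticky chain, with no error floor $\varepsilon_{\rm fp}$.

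*Why does the lower bound involve $\alpha$?* In Example 1, suppose that the chain can only move from $s$ to $s+1$ modulo $S$. Consider the policy that advances to the next arm after each reward below $1/2$. Its initial lag costs at most $S$, each state change at most $1$, and each misread reward at most $S$. Hence $\rho_T^*\le q+Se^{-1/(8\sigma^2)}+S/T$, while $q\Psi=\Omega(qS)$. So $\alpha$ cannot be replaced by $q$ for all chains.

## 4 Closing the Gap Between the Thresholds

The two sides of Theorem 1 use thresholds with ratio $80L^3$. This gap can be closed in both of the deployment settings distinguished in [10].

1. **Concurrent units.** Suppose $\lceil80L^3\rceil$ units with independent noise can pull the same arm in each round. Averaging their rewards lowers $\theta_+$ to at most the single-unit value of $\theta_-$. For every chain with $\alpha>0$, the per-unit regret of MFP is then $O(L^2q/\alpha)(\rho_T^*+\delta)$, where $\rho_T^*$ is the single-unit optimum.
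2. **A single unit.** Repeated pulls now take time, during which the state can move. The next theorem shows that, for balanced chains, this costs only a power of the number of repetitions.

**Theorem 2 (Instance optimality).** *Suppose $\alpha>0$. Then $\Psi(\lambda\theta)\le153\,\kappa\lambda^2\,\Psi(\theta)$ for all $\theta>0$ and $\lambda\ge1$. Consequently, for $T\ge2H$ and the default rule,*

$$
\Omega\big(\kappa^{-2}L^{-2}\big)\,q\Psi(\sigma^2)-\delta\ \le\ \rho_T^*\ \le\ \rho_T(\mathrm{MFP})\ \le\ O\big(\kappa L^6\big)\,q\Psi(\sigma^2)+\delta,
$$

*and $\rho_T(\mathrm{MFP})\le O(\kappa^2L^8)(\rho_T^*+\delta)$.*

The proof is in Appendix B. If $\bar\Delta=0$, a fixed arm has zero regret. Otherwise, by (2), the choice $\delta=\alpha\bar\Delta$ makes all these bounds purely multiplicative.

## 5 Explicit Rates

We evaluate the optimum in two settings taken from [10]. In both, the upper bound comes from an explicit planning rule, and MFP runs in time polynomial in $S$ and $T$. The proofs are in Appendix C.

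**Corollary 1 (Two states).** *Let $S=K=2$, and let arm $s$ be optimal in state $s\in\{0,1\}$ with gap $\Delta_s>0$. Write $\bar s=1-s$ and $n_a=1+\sigma^2/(\mu_{0,a}-\mu_{1,a})^2\in[1,\infty]$. Put $\varphi=\pi_0\varphi_0+\pi_1\varphi_1$, where*

$$
\varphi_s=\min\Big\{\Delta_s,\ \ P_{s\bar s}\Delta_{\bar s}\min(1/q,\,n_s),\ \ \sqrt{P_{s\bar s}\Delta_0\Delta_1n_{\bar s}}\Big\}.
$$

*Then $\Omega(\varphi/L)-\delta\le\rho_T^*\le O(L^4\varphi)+\delta$ for all $T\ge2H$.*

The three terms correspond to giving up on state $s$, watching the arm in use, and probing periodically. The optimized form of (1) reflects only the third.

**Corollary 2 (Random reward matrices).** *Let $K=2$ and $\sigma\le1$, let the chain be symmetric, and draw the $\mu_{s,a}$ independently and uniformly from $[0,1]$. For all $T\ge2H$, up to powers of $\log(S/q)$,*

$$
\mathbb E_\mu[\rho_T^*]=\tilde\Theta\Big(q+\min\big\{\sigma S^{1/4}q^{3/4},\ (\sigma q)^{2/3}\big\}\Big).
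$$

For fixed $S$ and $\sigma$ the exponent of $q$ is $3/4$. The dependence on the number of states saturates at $S\approx\sigma^{-4/3}q^{-1/3}$.

## 6 Conclusion

If a probe episode is charged only until its fingerprint is contradicted, its cost bounds dynamic regret from both sides. For balanced sticky chains this determines the optimal regret of every instance up to logarithms.

Three limitations remain. We have not optimized the powers of $L$. In general we find a cheapest plan only by exhaustive search. For chains with zero entries the lower bound is vacuous, and Example 1 shows that a different quantity is needed there.

## A Proof of Theorem 1

### A.1 The lower bound

**Lemma 1.** *Every policy satisfies $\mathbb E[R_H]\ge e^{-2}(\Psi(\theta_-)-\delta)$.*

*Proof.* Fix a policy and let $V(s)=\mathbb E[R_H\mid s_0=s]$. Fix $(b,m)$. Let $\mathbb P_m$ be the law of the interaction when arm $a$ always returns $\mathcal N(m_a,\sigma^2)$ rewards. Let $\mathbb P_x$ be its law when the hidden path is $x$.

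Put $v_i=(\mu_{x_i,a_i}-m_{a_i})/\sigma$ and $Z=\sum_{i<t}v_i(r_i-m_{a_i})/\sigma$. On the history up to the choice of $a_t$,

$$
\frac{d\mathbb P_x}{d\mathbb P_m}=\exp\Big(Z-\frac{D_{t-1}}{2\sigma^2}\Big).
$$

The $v_i$ are predictable, so $\mathbb E_m\exp(-LZ-L^2D_{t-1}/(2\sigma^2))=1$. On the event $\{D_{t-1}\le\theta_-,\ Z\le-3/2\}$ this exponential is at least $e^L$. That event therefore has $\mathbb P_m$-probability at most $e^{-L}$. On the rest of $\{D_{t-1}\le\theta_-\}$, the likelihood ratio is at least $e^{-2}$. Hence

$$
\mathbb E_x[\Delta_{x_t,a_t}]\ge e^{-2}\Big(\mathbb E_m\big[\Delta_{x_t,a_t}\mathbf 1\{D_{t-1}\le\theta_-\}\big]-e^{-L}\Big).
$$

Sum over $t\le H$ and average over paths with $x_0\sim b$. Under $\mathbb P_m$, the arms form a random plan of length $H$ whose law does not depend on $x$. Since $He^{-L}\le\delta$,

$$
\sum_sb_sV(s)\ge e^{-2}\Big(\min_{\mathbf a}C_{\theta_-}(b,m,\mathbf a)-\delta\Big).
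$$

Integrate against an admissible $\Lambda$. Its total mass is at most one, and the left side integrates to at most $\sum_s\pi_sV(s)=\mathbb E[R_H]$. ∎

Call a round $t\le T-H+1$ *fresh* if it has a refresh and none of the preceding $H-1$ rounds, as far as they exist, has one. This has probability at least $\alpha(1-\alpha H)\ge\alpha/2$. The windows $[t,t+H-1]$ of distinct fresh rounds are disjoint.

Condition on $t$ being fresh and on everything before round $t$. The states in its window then form a stationary chain, and the learner acts there as some $H$-round policy. Lemma 1 applies to this policy. Since $T-H+1\ge T/2$ and $4e^2<30$, the lower bound follows. ∎

### A.2 The upper bound

Consider one block, with rounds $1,\dots,H$. Let $v_{u,t}=\mu_{u,a_t}-m_{a_t}$, where $m$ is the fingerprint in force at round $t$. For an interval $I$ of rounds, write $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ for the Euclidean inner product and norm over $I$.

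Let $\mathcal E$ be the event that the block has at most $L$ sojourns and that

$$
|\langle\eta,v_u\rangle_I|\le\tfrac14\|v_u\|_I^2+2\sigma^2L\qquad\text{for all }u\text{ and }I. \tag{3}
$$

The $v_{u,t}$ are predictable. The Gaussian exponential martingale with parameter $\pm1/(2\sigma^2)$ and a union bound show that (3) fails with probability at most $2SH^2e^{-L}$. The number $J$ of state changes satisfies $\mathbb Ee^J\le e^{(e-1)/4}$, so $\mathbb P(J+1>L)\le5e^{-L}$. Thus $\mathbb P(\mathcal E^c)\le(2SH^2+5)e^{-L}$.

Index the pulls of an episode by $i=1,2,\dots$, and let $z_i$ be the true mean of the $i$-th pull. An episode with belief $b$ is *informative* if it lasts at least $k$ rounds for some $k$ such that

$$
b\Big\{u:\sum_{i\le k}(\mu_{u,a_i}-z_i)^2\ge4\sigma^2L\Big\}\ge\frac14 . \tag{4}
$$

**Lemma 2.** *On $\mathcal E$ the following hold.*

*(i) If an episode makes a $t$-th pull, then $D_{t-1}\le\theta_+$, where $D$ is computed along the true path from the start of that episode.*

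*(ii) Every episode that ends before round $H$ is informative.*

*Proof.* View $\mu_u$, $m$ and $z$ as vectors indexed by the rounds of the episode. The statistic $G_u$ is the maximum, over intervals $I$ of the episode that end at the current round, of

$$
G_u(I)=2\langle z-m,v_u\rangle_I+2\langle\eta,v_u\rangle_I-\|v_u\|_I^2 .
$$

(i) Split the first $t-1$ rounds into at most $L$ intervals of constant state. If the state on $I$ is $u$, then (3) gives $G_u(I)\ge\frac12\|v_u\|_I^2-4\sigma^2L$. The gate has not fired, so $\|v_u\|_I^2<80\sigma^2L$. Sum over the intervals.

(ii) Suppose the episode is not informative. Then the set $\mathcal N=\{u:\|\mu_u-z\|^2<4\sigma^2L\}$ has $b$-mass above $3/4$. In each round $i$, the median property gives $|\mu_{u,a_i}-z_i|\ge|m_{a_i}-z_i|$ on a set of mass at least $1/2$. This set meets $\mathcal N$ in mass at least $1/4$. Therefore

$$
\tfrac14\|m-z\|^2\le\sum_{u\in\mathcal N}b_u\|\mu_u-z\|^2<4\sigma^2L .
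$$

By (3), for all $u$ and $I$,

$$
G_u(I)\le2\langle z-m,v_u\rangle_I-\tfrac12\|v_u\|_I^2+4\sigma^2L\le2\|z-m\|^2+4\sigma^2L<36\sigma^2L .
$$

So the gate did not fire. The triangle inequality also gives $\|\mu_u-m\|^2<36\sigma^2L\le\theta_+$ for all $u\in\mathcal N$. So the episode did not exhaust a plan of length below $H$. It must have ended with the block. ∎

**Lemma 3.** *Let $N$ be the number of episodes in the block and $N_0=\lceil8L^2\rceil$. Then $\mathbb P(\mathcal E,\ N>N_0)\le e^{-L}$.*

*Proof.* Let $p$ be the law of $(s_1,\dots,s_H)$, and let $\phi$ be the $\mathcal N(0,\sigma^2)$ density. Condition on a path $x$ with $p(x)>0$. Then

$$
M_t=\sum_yp(y)\prod_{i\le t}\frac{\phi(r_i-\mu_{y_i,a_i})}{\phi(r_i-\mu_{x_i,a_i})}
$$

is a martingale for the observation filtration $(\mathcal F_t)$. It satisfies $M_0=1$ and $M_t\ge p(x)$, and $\sqrt M$ is a supermartingale.

Let $t_j$ be the last round of episode $j$, with $t_0=0$ and $t_j=H$ for $j>N$. Let $\mathcal I_j$ be the event that episode $j$ exists and is informative. We claim that

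$$
\mathbb E_x\big[\sqrt{M_{t_j}}\,\mathbf 1_{\mathcal I_j}\mid\mathcal F_{t_{j-1}}\big]\le e^{-1/20}\sqrt{M_{t_{j-1}}}. \tag{5}
$$

Given $x$ and $\mathcal F_{t_{j-1}}$, the plan is fixed. So is the least $k$ that satisfies (4) and fits in both the plan and the block. If there is no such $k$, the left side of (5) is zero. Otherwise $\mathcal I_j$ is the event that the episode lasts at least $k$ rounds. By optional stopping, replacing $t_j$ by $t_{j-1}+k$ can only increase the left side.

On $\mathcal I_j$, the ratio $M_{t_{j-1}+k}/M_{t_{j-1}}$ equals $f/f_z$ evaluated at $z+\eta$. Here $f_z$ is the $\mathcal N(z,\sigma^2I_k)$ density, and $f$ is the density of the first $k$ planned rewards when the chain starts from $b$. After dropping the indicator, it remains to bound $\int\sqrt{ff_z}$.

The mixture $f$ contains the constant path at $u$ with weight $w_u=b_uP_{uu}^k\ge\frac34b_u$. The states in (4) thus carry total weight at least $3/16$. Each of their components has Hellinger affinity $\exp(-\|\mu_u-z\|^2/(8\sigma^2))\le e^{-L/2}$ with $f_z$. Subadditivity of the square root and the Cauchy–Schwarz inequality give

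$$
\int\sqrt{ff_z}\le\sqrt{13/16}+\sqrt S\,e^{-L/2}\le0.902+0.04<e^{-1/20}.
$$

This proves (5).

Iterating (5) gives $\mathbb P_x(\mathcal I_1\cap\dots\cap\mathcal I_{N_0})\le e^{-N_0/20}/\sqrt{p(x)}$. By Lemma 2(ii), this intersection contains $\mathcal E\cap\{N>N_0\}$. At most $(SH)^L\le e^{L^2/2}$ paths have at most $L$ sojourns, so the sum of $\sqrt{p(x)}$ over them is at most $e^{L^2/4}$. Hence

$$
\mathbb P(\mathcal E,\ N>N_0)\le e^{-0.4L^2+0.25L^2}\le e^{-L}. \qquad\blacksquare
$$

We now finish the proof. Let $Y_j$ be the sum inside the definition of $C_{\theta_+}$, computed for the entire plan of episode $j$ along the true path. The path is continued beyond the block if necessary. Set $Y_j=0$ for $j>N$. By Lemma 2(i), on $\mathcal E$ the regret of episode $j$ is at most $Y_j$.

The belief $b^j$ of episode $j$ is the exact posterior of $s_{t_{j-1}}$, and actions do not affect transitions. So on $\{j\le N\}$,

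$$
\mathbb E[Y_j\mid\mathcal F_{t_{j-1}}]=C_{\theta_+}\big(b^j,m(b^j),\mathbf a(b^j)\big).
$$

Define $\Lambda(\cdot)=\sum_{j\le N_0}\mathbb P(j\le N,\ b^j\in\cdot)$. By stationarity, the chain enters $s$ at a given step with probability $\pi_s(1-P_{ss})\le q\pi_s$. Therefore

$$
\int b_s\,d\Lambda=\sum_{j\le N_0}\mathbb P(j\le N,\ s_{t_{j-1}}=s)\le N_0\,\mathbb P\big(s\in\{s_0,\dots,s_H\}\big)\le\tfrac54N_0\pi_s\le11L^2\pi_s .
$$

It follows that $\mathbb E\sum_{j\le N_0}Y_j\le11L^2\Psi_{\rm rule}$. The complement of $\mathcal E\cap\{N\le N_0\}$ has probability at most $(2SH^2+6)e^{-L}\le\delta/2$. So a block has expected regret at most $11L^2\Psi_{\rm rule}+H\delta/2$. There are at most $3T/(2H)$ blocks, and $1/H\le8q$. This gives the upper bound. ∎

## B Proof of Theorem 2

For an arm sequence of length $n$, define the cost of a sojourn in $u$ that starts at step $j$ by

$$
Q_u^\theta(j)=\sum_{t=j}^n\Delta_{u,a_t}\mathbf 1\{d_u(j,t-1)\le\theta\},\qquad Q_u^\theta(n+1)=0 .
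$$

Split a path into sojourns and ignore the discrepancy accumulated before each. A jump into $u$ at a given step has probability at most $\kappa\alpha\pi_u$, so

$$
C_\theta(b,m,\mathbf a)\le\sum_ub_uQ_u^\theta(1)+\kappa\alpha\sum_{j=1}^n\sum_u\pi_uQ_u^\theta(j). \tag{6}
$$

Fix $(b,m)$ and a $\theta$-plan of cost $C$. Let $(a_1,\dots,a_n)$ be its shortest prefix that is a $(\theta/2)$-plan. Write $Q_u=Q_u^{\theta/2}$ for this prefix.

*Step 1: a converse to (6).* The constant path at $u$ has probability at least $\frac34b_u$. Hence $\sum_ub_uQ_u(1)\le\frac43C$.

For $j\le n$, consider the event that $x_0=s$, that step $j$ is a refresh landing in $u$, and that the other steps up to $n$ are neither refreshes nor moves. We allow $u=s$. These events are disjoint, and each has probability at least

$$
b_s\alpha\pi_u(1-3q)^{n-1}\ge\tfrac14b_s\alpha\pi_u .
$$

If $d_s(1,j-1)\le\theta/2$, the path on this event contributes at least $Q_u(j)$ to $C$. By minimality of $n$, such states $s$ have $b$-mass at least $1/2$. Therefore

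$$
\alpha\sum_{j\le n}\sum_u\pi_uQ_u(j)\le8C .
$$

*Step 2: stretching the plan.* Let $k=\lceil2\lambda\rceil\le3\lambda$. Repeat each $a_j$ exactly $k$ times, and cut the result at length $H$. If the new sequence is shorter than $H$, then $n<H$, and more than half of $b$ accumulates discrepancy above $k\theta/2\ge\lambda\theta$. So the new sequence is a $\lambda\theta$-plan.

Let $Q'_u$ denote its sojourn costs at threshold $\lambda\theta$. A complete group of repetitions multiplies the discrepancy of a pull by $k$, so $Q'_u(1)\le kQ_u(1)$. Likewise, for a step $i$ in the $j$-th group,

$$
Q'_u(i)\le k\Delta_{u,a_j}+kQ_u(j+1)\le kQ_u(j)+kQ_u(j+1).
$$

By (6) and Step 1, the new plan has cost at most

$$
k\sum_ub_uQ_u(1)+2k^2\kappa\alpha\sum_{j,u}\pi_uQ_u(j)\le\Big(\frac{4k}3+16\kappa k^2\Big)C\le153\,\kappa\lambda^2C .
$$

Minimizing over plans and integrating proves the first claim.

For the displayed bounds, apply this claim with $(\theta,\lambda)=(\theta_-,L)$ and $(\sigma^2,80L^2)$, and use Theorem 1 and $q\le\kappa\alpha$. The last bound follows in the same way from $(\theta,\lambda)=(\theta_-,80L^3)$. ∎

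## C Proofs of the Explicit Rates

### C.1 A lower bound for two arms

Let $C_s$ be the least cost at threshold $\theta_-$ when $b$ is the point mass at $s$ and $m=\mu_s$. Then $\Psi(\theta_-)\ge\sum_s\pi_sC_s$. In both corollaries $\kappa=1$, so $\alpha\ge q\ge1/(8H)$. Theorem 1 gives

$$
\rho_T^*\ge\frac1{240H}\sum_s\pi_sC_s-\delta. \tag{7}
$$

Every plan for this pair $(b,m)$ has length $H$.

**Lemma 4.** *Label the arms so that arm $0$ is optimal in $s$. Put $v_{u,a}=\min\{1,(\mu_{u,a}-\mu_{s,a})^2/\theta_-\}$. A plan that gives a fraction $w$ of its pulls to arm $1$ has cost at least*

$$
\frac{3H}4\Big[w\Delta_{s,1}+\frac{\mathbf 1\{w\le1/4\}}{16}\sum_{u\ne s}P_{su}\Delta_{u,0}\min\Big\{H,\frac1{v_{u,0}+wv_{u,1}}\Big\}\Big].
$$

*Proof.* The constant path gives the first term. The path whose only jump is to $u$ at step $j$ has probability at least $\frac34P_{su}$ and contributes $Q_u^{\theta_-}(j)$.

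Suppose $w\le1/4$. Put $\bar v=v_{u,0}+wv_{u,1}$ and $\ell=\lceil\frac14\min\{H,1/\bar v\}\rceil$. Discard three kinds of rounds $t$:

- those with $t<\ell$;
- those with $a_t=1$;
- those with $t\ge\ell$ and $\sum_{i=t-\ell+1}^{t-1}v_{u,a_i}\ge1$.

Each kind numbers at most $H/4$. For the third kind, this holds because the window sums add up to at most $(\ell-1)H\bar v\le H/4$. So at least $H/4$ rounds remain. Each contributes $\Delta_{u,0}$ to $Q_u^{\theta_-}(j)$ for the $\ell$ values $j\in[t-\ell+1,t]$. ∎

### C.2 Proof of Corollary 1

*Lower bound.* In Lemma 4 we have $1/v_{\bar s,a}\ge n_a/(2L)$. If $w>1/4$, the cost is $\Omega(H\Delta_s)$. Otherwise it is at least

$$
\Omega(H/L)\big[w\Delta_s+P_{s\bar s}\Delta_{\bar s}\min\{1/q,\ n_s,\ n_{\bar s}/w\}\big].
$$

When the last entry attains the minimum, apply the AM–GM inequality. In all cases $C_s=\Omega(H\varphi_s/L)$, and (7) gives the claim.

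*Upper bound.* Let $\mathcal B_s$ be the set of beliefs whose more likely state is $s$, with ties assigned to state $0$. On $\mathcal B_s$, take $m=\mu_s$ and a plan of length $H$. The plan pulls arm $\bar s$ at multiples of a period $\tau_s\in\{1,2,\dots,\infty\}$, and arm $s$ otherwise.

Rounds spent in state $s$ cost at most $H\Delta_s/\tau_s$ in total. In state $\bar s$, the discrepancy exceeds $\theta_+$ after at most $80L^2n_a$ pulls of arm $a$. So a sojourn in $\bar s$ costs at most

$$
80L^2\Delta_{\bar s}\min\{H,\ n_s,\ (\tau_s-1)n_{\bar s}\},\qquad\text{with }0\cdot\infty=0 .
$$

The expected number of such sojourns is at most $b_{\bar s}+HP_{s\bar s}$.

If $\int b\,d\Lambda\le\pi$, then $\Lambda(\mathcal B_s)\le2\pi_s$ and

$$
\int_{\mathcal B_s}b_{\bar s}\,d\Lambda\le\min(\pi_0,\pi_1)\le2\pi_0\pi_1=\frac{2\pi_sP_{s\bar s}}\alpha\le16H\pi_sP_{s\bar s}.
$$

Therefore

$$
\Psi_{\rm rule}\le O(HL^2)\sum_s\pi_s\Big[\frac{\Delta_s}{\tau_s}+P_{s\bar s}\Delta_{\bar s}\min\{H,\ n_s,\ (\tau_s-1)n_{\bar s}\}\Big].
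$$

Choose $\tau_s=1$, $\tau_s=\infty$ or $\tau_s=\lceil(\Delta_s/(P_{s\bar s}\Delta_{\bar s}n_{\bar s}))^{1/2}\rceil$, according to which term attains the minimum in $\varphi_s$. The bracket is then at most $\varphi_s$. Apply Theorem 1. ∎

### C.3 Proof of Corollary 2

Take $\delta=q$, so that $L=O(\log(S/q))$. For $0<\varsigma\le1$ put

$$
\tau(\varsigma)=\min\big\{\sqrt{S/q},\ (\varsigma q)^{-2/3}\big\}\ge2,\qquad g(\varsigma)=q\varsigma\sqrt{\tau(\varsigma)} .
$$

The claimed rate is $q+g(\sigma)$. Write $\Delta_u=|\mu_{u,0}-\mu_{u,1}|$, which has density at most $2$.

*Lower bound.* Group the states into $\lfloor S/2\rfloor$ disjoint pairs. With constant probability, a pair has opposite optimal arms and both gaps at least $1/4$. Hence $\mathbb E\bar\Delta=\Omega(1)$, and (2) gives $\mathbb E\rho_T^*=\Omega(q)$.

Now let $\varsigma=\sigma/\sqrt L$ and $\tau=\tau(\varsigma)$, so that $g(\varsigma)\ge g(\sigma)/\sqrt L$. If $\tau>1/q$, then $g(\varsigma)\le1/\tau<q$ and we are done. So assume $\tau\le1/q\le8H$.

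Fix $s$ and condition on $\mu_s$. Suppose that $\mu_{s,0}\in[0.4,0.6]$ and $\mu_{s,1}\le0.2$, which has probability $0.04$. Let $U$ count the states $u\ne s$ with

$$
|\mu_{u,0}-\mu_{s,0}|\le\frac{\varsigma}{10\sqrt\tau},\qquad\mu_{u,1}\ge0.9 .
$$

Then $U$ is binomial with parameters $S-1$ and $\varsigma/(50\sqrt\tau)$. Each counted state has $\Delta_{u,0}\ge0.2$ and $v_{u,0}\le1/(100\tau)$. Apply Lemma 4 separately for $w\ge1/(4\tau)$ and $w<1/(4\tau)$. This gives

$$
C_s\ge\Omega(H)\min\Big\{\frac1\tau,\frac{q\tau U}S\Big\}=\Omega\Big(\frac{Hq\tau}S\Big)\min\{Y,U\},\qquad Y=\frac S{q\tau^2}.
$$

The definition of $\tau$ gives $Y\ge1$ and $Y\ge\mathbb EU$. So $\mathbb EU^2\le2Y\,\mathbb EU$. Since $\min\{Y,U\}\ge U-U^2/(4Y)$, we get $\mathbb E\min\{Y,U\}\ge\mathbb EU/2$. Thus $\mathbb EC_s=\Omega(Hg(\varsigma))$. Combining (7) with the $\Omega(q)$ bound proves the lower bound.

*The planning rule.* Write $\theta=\theta_+$. Given $b$, take the lower median $m$ and label the arms so that $h=m_0-m_1\ge0$. Call $u$ *near* if $\|\mu_u-m\|_\infty<h/2$, and *far* otherwise. Put

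$$
W_u=1+\frac{16\theta}{\Delta_u},\qquad A_u=\min\Big\{H,\ 2+\frac{2\theta}{e_u(0)}\Big\},\qquad F(\tau)=\frac1\tau+\frac{2q}S\sum_{u\text{ far}}\min\{A_u,\tau W_u\}.
$$

Let $\hat\tau$ minimize $F$ on $\{2,\dots,H+1\}$. Then $F(\hat\tau)\le1/H+F(\tau)$ for every $\tau\in\{2,3,\dots,\infty\}$.

Phase 1 repeats the pair of arms $(0,1)$ a total of $n_1=\lfloor4\theta/h^2\rfloor+1$ times, or forever if $h=0$. Phase 2 repeats a cycle of $\hat\tau-1$ pulls of arm $0$ followed by one pull of arm $1$. Cut the sequence at the least length $n$ that makes it a $\theta$-plan.

*Its cost.* We use three observations.

1. A near state prefers arm $0$ and has $\Delta_u<2h$. It pays at most $\Delta_un_1\le W_u$ in Phase 1. In Phase 2 it pays only for pulls of arm $1$.
2. For a far state put $\zeta=\|\mu_u-m\|_\infty$, so that $\Delta_u\le4\zeta$. Its discrepancy exceeds $\theta$ after $N_u=\lfloor\theta/\zeta^2\rfloor+1$ pulls of each arm. We have $N_u\le n_1$ and $\Delta_uN_u\le W_u$. So a sojourn in $u$ pays at most $2W_u$ in Phase 1 and $\hat\tau W_u$ in Phase 2. It pays nothing in Phase 2 if it is present from the start.
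3. Arm $1$ is never pulled twice in a row. So for any $u$ and $j$, at most $A_u$ steps $t\in[j,n]$ satisfy $d_u(j,t-1)\le\theta$.

A jump into $u$ at a given step has probability at most $2q/S$. With $B_u=\min\{H\Delta_u,2W_u\}$, Phase 1 therefore costs at most $\sum_u(b_u+\frac1{2S})B_u$. Phase 2, if it is reached, costs at most $nF(\hat\tau)$.

Suppose Phase 2 is reached. By minimality of $n$, the states with $d_s(1,n-1)\le\theta$ have $b$-mass at least $1/2$. They are near by observation 2, and they satisfy $n\le A_s$ by observation 3. Hence $n\le2\sum_{s\text{ near}}b_sA_s$.

Let $a_s^*$ be the optimal arm of $s$, and let $y_{su}=|\mu_{s,a_s^*}-\mu_{u,a_s^*}|$. For near $s$ we have $a_s^*=0$, so $\max\{e_s(0),e_u(0)\}\ge y_{su}^2/4$. This gives $A_sA_u\le H(2+8\theta/y_{su}^2)$. Consequently $A_sF(\hat\tau)\le1+HF_s$, where

$$
F_s=4q+\inf_{\tau\in\{2,3,\dots,\infty\}}\Big[\frac1\tau+\frac{2q}S\sum_{u\ne s}\min\Big\{\frac{8\theta}{y_{su}^2},\ \tau W_u\Big\}\Big].
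$$

The quantities $B_s$ and $F_s$ do not depend on $b$ or $m$. Integrating over $b$ gives

$$
\Psi_{\rm rule}\le\frac2S\sum_s(B_s+1+HF_s). \tag{8}
$$

*Averaging over $\mu$.* The density bound on $\Delta_u$ gives $\mathbb EB_u=O(1+\theta\log(2H))$ and $\mathbb E\sqrt{W_u}=O(1+\sqrt\theta)$. Both are $\tilde O(1)$.

Let $\tau_0=\lceil\tau(\sigma)\rceil$. In $F_s$, choose $\tau=\tau_0$ if some $u\ne s$ has $8\theta/y_{su}^2>\tau_0$, and choose $\tau=\infty$ otherwise. Since $W_u\ge1$,

$$
F_s\le4q+\frac{\mathbf 1\{\exists u\ne s:\ 8\theta/y_{su}^2>\tau_0\}}{\tau_0}+\frac{2q}S\sum_{u\ne s}\min\Big\{\frac{8\theta}{y_{su}^2},\ \tau_0W_u\Big\}.
$$

Given $\mu_u$, the variable $y_{su}$ has density at most $4$. So the event in the indicator has probability at most $4S\sqrt{8\theta/\tau_0}$. Each minimum has conditional mean at most $8\sqrt{8\theta\tau_0W_u}$. Therefore

$$
\mathbb EF_s=\tilde O\Big(q+\frac{\min\{1,\,S\sigma/\sqrt{\tau_0}\}}{\tau_0}+q\sigma\sqrt{\tau_0}\Big)=\tilde O\big(q+g(\sigma)\big).
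$$

Substituting into (8) and applying Theorem 1 completes the proof. ∎
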